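\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Which norms guarantee projected solutions\\ for generalized Nash games with unbounded constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the existence of projected solutions for generalized Nash games with non-compact strategy sets depends on the norm. If the constraint map grows linearly at a rate below $1/2$, a projected solution exists for every norm, and this constant is sharp. For each strictly convex norm we find the exact critical rate. Our main result classifies the norms that allow every rate below $1$, when each player has at least two variables. They are the absolute sums, over a partition of the players into coalitions, of Euclidean spaces and Radon planes. For every other norm there is a game with linear losses and contractive affine constraints that has no projected solution. The classification requires neither smoothness nor strict convexity.
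\end{abstract}

\section{Introduction}\label{intro}

In a Nash game \cite{Nash}, each player minimizes a loss over a fixed set of strategies. In the generalized game of Arrow and Debreu \cite{AD}, the feasible set of a player moves with the strategy profile, but it stays inside that fixed set. Aussel, Sultana and Vetrivel \cite{ASV} observed that this inclusion can fail in models of electricity markets, and they introduced projected solutions. A profile is a projected solution if it is a nearest admissible profile to an equilibrium of the game whose constraints it determines. Unlike an equilibrium, this notion depends on a norm.

The existence theorem of \cite{ASV} was extended by Cotrina and Z\'u\~niga \cite{CZ} and by Bueno and Cotrina \cite{BC}, and iterative methods were studied in \cite{BMR,AJSV}. Non-compact strategy sets were treated by Castellani, Giuli and Latini \cite{CGL}, by Sultana and Valecha \cite{SV}, and by Calder\'on and Cotrina \cite{CC}, for constraint maps with bounded range. In \cite{CC} the norm is arbitrary when the strategy sets are compact. When they are not, the norm is taken to be Euclidean, or at least to have a single-valued continuous projection \cite[Theorem 3.5 and Remark 3.6]{CC}. This contrast suggests the question of the present paper: \emph{without compactness, which norms can replace the Euclidean one?}

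If the constraint map has bounded range, all of them can (Corollary \ref{cor-half}). The norm starts to matter when the feasible profiles $y$ at a profile $x$ satisfy only a bound $\|y\|\le c\|x\|+b$, as happens with affinely moving constraints. For ordinary generalized games, $c<1$ gives an equilibrium in any norm. For projected solutions, each norm has a critical rate between $1/2$ and $1$, which we compute when the norm is strictly convex (Theorem \ref{thm-rate}). Our main result, Theorem \ref{thm-main}, concerns players with at least two variables each. It states that the critical rate is $1$ if, and only if, the players split into coalitions $S_1,\dots,S_k$ such that
\[
\|x\|=\Phi\big(\|x^{S_1}\|,\dots,\|x^{S_k}\|\big),
\]
where $\Phi$ is an absolute norm and the space of each coalition is Euclidean or a Radon plane. In particular, suppose that each player has at least three variables and that the norm is strictly convex. Then the critical rate can be $1$ only if the projected solutions of all games coincide with those given by some inner product.

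For a single player, the geometry behind this classification is classical. Phelps \cite{Phelps} related the nonexpansiveness of projections onto convex sets to the symmetry of Birkhoff orthogonality. That symmetry characterizes Euclidean spaces in dimension at least three \cite{James}, a fact close to Kakutani's theorem on projections of norm one \cite{Kakutani}. The size of metric projections onto subspaces was studied by Smith \cite{Smith}. With several players, however, one projects only onto \emph{products} of convex sets. The classical theorems then restrict the norm on the space of each player, but they do not describe how it couples different players. We determine this coupling.

Three tools in the proof come from elsewhere. Transporting a subspace by a long product of projections is a discrete form of Kato's adiabatic transport \cite{Kato}. The inner product that we attach to a norm is the one of Binet and Legendre, see \cite{MT}. The facts on reflections in Proposition \ref{prop-roots} are essentially known \cite{EP,SZ}. Absolute sums of Euclidean spaces also appear, in connection with isometry groups, in the work of Rosenthal \cite{Rosenthal}.

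Section \ref{preli} collects notation and facts about norms. Section \ref{main} has three subsections, devoted to the critical rate, to existence for the norms displayed above, and to the proof that no other norm has critical rate $1$.

\section{Preliminaries}\label{preli}

Let $\|\cdot\|$ be a norm on $\R^n$, and let $\|\cdot\|_*$ be its dual for the standard pairing $\langle\cdot,\cdot\rangle$. We write $B(x,r)$ for closed balls. A norm is \emph{Euclidean} if it comes from some inner product. For a non-empty closed convex set $K$, we put
\[
P_K(y)=\argmin_{x\in K}\|y-x\|.
\]
The map $P_K$ has closed graph and non-empty compact convex values. The triangle inequality gives
\begin{equation}\label{two}
\|x-x_0\|\le 2\|y-x_0\|\quad\mbox{for all }x_0\in K\mbox{ and }x\in P_K(y).
\end{equation}

A finite convex function is differentiable almost everywhere, and its gradient is continuous on the set where it exists \cite[Theorem 25.5]{Rock}. We denote by $J(x)$ and $J_*(\varphi)$ the gradients of $\|\cdot\|$ and $\|\cdot\|_*$ at such points. Then $\|J(x)\|_*=1$ and $\langle J(x),x\rangle=\|x\|$. Likewise $\|J_*(\varphi)\|=1$, and $J_*(\varphi)$ is the only $h\in B(0,1)$ with $\langle\varphi,h\rangle=\|\varphi\|_*$.

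A vector $u$ is \emph{Birkhoff orthogonal} to $v$, written $u\dashv v$, if $\|u\|\le\|u+tv\|$ for all $t\in\R$. This relation is symmetric in Euclidean spaces. A two-dimensional space in which it is symmetric is a \emph{Radon plane}; the plane whose unit ball is a regular hexagon is an example, see \cite{MS}. A normed space of dimension at least three in which it is symmetric is Euclidean \cite{James}.

A norm $\Phi$ on $\R^k$ is \emph{absolute} if it is invariant under changes of sign of the coordinates. Such a norm is non-decreasing in each variable on $\R^k_+$.

A function $f:\R^n\to\R$ is \emph{pseudo-continuous} \cite{MorganScalzo} if the sets $\{f<f(z)\}$ and $\{f>f(z)\}$ are open for every $z$. In that case
\begin{equation}\label{pc}
f(u)<f(v)\ \Longrightarrow\ f(u')<f(v')\mbox{ for all }(u',v')\mbox{ near }(u,v).
\end{equation}
Indeed, this is clear if $f$ takes a value strictly between $f(u)$ and $f(v)$. Otherwise $f(u')<f(v)$ forces $f(u')\le f(u)$, while $f(u)<f(v')$ for $v'$ near $v$.

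All isometries below are linear. Let $Z$ be a finite-dimensional normed space. Averaging the product of two linear functionals over the unit ball defines an inner product on $Z^*$. Its dual is the \emph{Binet--Legendre} inner product of $Z$. It depends continuously on the norm and is preserved by isometries between normed spaces. We call $v\in Z\setminus\{0\}$ a \emph{root} if the reflection $s_v$ along $v$, orthogonal for this inner product, is an isometry of $Z$. A subspace is \emph{round} if it has dimension at least two and all its non-zero vectors are roots. In the next statement, angles and orthogonality refer to the same inner product.

\begin{proposition}\label{prop-roots}
The following hold in every finite-dimensional normed space.
\begin{enumerate}
\item Two roots whose angle is an irrational multiple of $\pi$ span a round subspace.
\item If $U$ is a maximal round subspace, then every root lies in $U$ or in $U^\perp$.
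\item Distinct maximal round subspaces are orthogonal.
\end{enumerate}
\end{proposition}
\begin{proof}
The unit roots form a closed set that is invariant under isometries. In part 1, the product of the two reflections rotates their plane by an irrational multiple of $\pi$. The orbit of a root is then dense in a circle, and the claim follows.

For part 2, suppose that a root $v$ lies neither in $U$ nor in $U^\perp$. Let $\Sigma$ be the unit sphere of the inner product on $U+\R v$, so that $\dim\Sigma\ge2$, and let $e\in\Sigma$ be orthogonal to $U$. Let $G$ be the group generated by $s_v$ and the reflections along vectors of $U$. The latter reflections fix $e$ and generate $O(U)$. The point $e'=s_ve$ makes an angle $\alpha\in(0,\pi)$ with $e$. Hence the orbit $Ge$ contains all points of $\Sigma$ at angle $\alpha$ from $e$, and therefore also all points at angle $\alpha$ from $e'$. This last set is connected and contains $e$ and other points, so its angles with $e$ fill an interval $[0,\delta]$ with $\delta>0$. Applying $O(U)$, we see that $Ge$ contains the cap of radius $\delta$ around $e$, and thus around each of its points. So $Ge=\Sigma$. Since $\Sigma$ contains a root, $U+\R v$ is round, contrary to maximality.

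For part 3, let $U$ and $U'$ be maximal round subspaces that are not orthogonal. The set $U'\setminus U^\perp$ spans $U'$, and it lies in $U$ by part 2. Hence $U'=U$.
\end{proof}

\section{The generalized Nash equilibrium problem with unbounded constraints}\label{main}

Let $N=\{1,\dots,p\}$ be the set of players. We regard the space $E_\nu=\R^{n_\nu}$ of player $\nu$ as a subspace of $\R^n=\bigoplus_{\nu\in N}E_\nu$, and we write $x=\sum_\nu x^\nu=(x^\nu,x^{-\nu})$. For a coalition $S\subset N$, we put $E_S=\bigoplus_{\nu\in S}E_\nu$ and $x^S=\sum_{\nu\in S}x^\nu$. This decomposition is fixed throughout. A \emph{product set} is a set $K=\prod_\nu K_\nu$ in which each $K_\nu\subset E_\nu$ is non-empty, closed and convex.

An \emph{admissible game} consists of a product set $K$ and, for each $\nu\in N$:
\begin{enumerate}
\item an upper and lower semicontinuous map $X_\nu:K\tos E_\nu$ with non-empty compact convex values;
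\item a pseudo-continuous loss $\theta_\nu:\R^n\to\R$ that is quasi-convex in $x^\nu$.
\end{enumerate}
These are the assumptions on the game in \cite[Theorem 3.5]{CC}, without the boundedness of $X_\nu(K)$. Put
\[
\mathcal{X}(x)=\prod_{\nu\in N}X_\nu(x)\quad\mbox{and}\quad M(x,y)=\prod_{\nu\in N}\ \argmin_{z^\nu\in X_\nu(x)}\theta_\nu(z^\nu,y^{-\nu}).
\]
Thus $y\in M(x,y)$ means that $y$ is a Nash equilibrium for the strategy sets $X_\nu(x)$. A point $\hat x\in K$ is a \emph{projected solution} if there is $\hat y$ such that
\[
\hat y\in M(\hat x,\hat y)\quad\mbox{and}\quad\hat x\in P_K(\hat y).
\]

The \emph{growth rate} of the game is the infimum of the numbers $c\ge0$ for which there is $b\ge0$ with
\begin{equation}\label{growth}
\|y\|\le c\|x\|+b\quad\mbox{for all }x\in K\mbox{ and }y\in\mathcal{X}(x).
\end{equation}
The \emph{critical rate} $\gamma$ of the norm is the infimum of the growth rates of admissible games that have no projected solution.

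Our counterexamples have a simple form. In a \emph{moving-box game}, each $K_\nu$ is a linear subspace of dimension at most one, $\theta_\nu(y)$ is the sum of the coordinates of $y^\nu$, and
\[
\mathcal{X}(x)=Ax+w+[0,1]^n
\]
for a linear map $A:\R^n\to\R^n$ and a vector $w$. Such a game is admissible, its growth rate is at most the operator norm $\|A\|$, and $M(x,y)=\{Ax+w\}$.

\subsection{Existence result}

We first isolate the fixed point argument. It is a localized form of the one in \cite{CC,SV}, and it needs control of only one nearest point.

\begin{proposition}\label{prop-local}
Consider an admissible game and non-empty compact convex sets $C\subset K$ and $D\subset\R^n$. If $\mathcal{X}(C)\subset D$ and $P_K(y)\cap C\neq\emptyset$ for all $y\in D$, then $C$ contains a projected solution.
\end{proposition}
\begin{proof}
The sets $\{z^\nu\in X_\nu(x):\theta_\nu(z^\nu,y^{-\nu})\le\theta_\nu(w,y^{-\nu})\}$, with $w\in X_\nu(x)$, are non-empty, compact, convex and totally ordered by inclusion. So $M$ has non-empty convex values.

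Let $(x_m,y_m,z_m)\to(x,y,z)$ with $z_m\in M(x_m,y_m)$. Upper semicontinuity gives $z^\nu\in X_\nu(x)$. By lower semicontinuity, each $w\in X_\nu(x)$ is a limit of points $w_m\in X_\nu(x_m)$. Then \eqref{pc} rules out $\theta_\nu(w,y^{-\nu})<\theta_\nu(z^\nu,y^{-\nu})$. Hence $M$ has closed graph.

Kakutani's fixed point theorem now applies to $(x,y)\mapsto(P_K(y)\cap C)\times M(x,y)$ on $C\times D$. The first component of a fixed point is a projected solution.
\end{proof}

If $\mathcal{X}(K)\subset K$ and the growth rate is below $1$, we may take $C=D=K\cap B(0,r)$ with $r$ large. So the choice of norm causes no difficulty for ordinary generalized games. In general we must measure how much a projection can enlarge a vector. For $a\in\R^n$, let
\[
L(a)=\spn\{a^1,\dots,a^p\},
\]
which is a product set. Define
\begin{align*}
\beta_+&=\sup\{\|x\|:\ a\in\R^n,\ \|y\|=1,\ x\in P_{L(a)}(y)\},\\
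\beta_-&=\sup\{\|x\|:\ a\in\R^n,\ \|y\|=1,\ \{x\}=P_{L(a)}(y)\}.
\end{align*}
These are versions, for products of lines, of the metric projection bound in \cite{Smith}. The choice $a=y$ and inequality \eqref{two} show that $1\le\beta_-\le\beta_+\le2$.

\begin{theorem}\label{thm-rate}
For every norm,
\[
\frac12\le\frac1{\beta_+}\le\gamma\le\frac1{\beta_-}\le1.
\]
Moreover, for every $c>1/\beta_-$ there is a moving-box game with $\|A\|<c$ that has no projected solution. If the norm is strictly convex, then $\gamma=1/\beta_+=1/\beta_-$.
\end{theorem}
\begin{proof}
Let $K$ be a product set, $x_0\in K$ and $\beta>\beta_+$. We claim that there is $b'$ such that
\begin{equation}\label{asym}
\|x\|\le\beta\|y\|+b'\quad\mbox{whenever }x\in P_K(y).
\end{equation}
Otherwise there are $x_m\in P_K(y_m)$ with $\|x_m\|>\beta\|y_m\|+m$. By \eqref{two}, $t_m=\|y_m\|\to\infty$ and $x_m/t_m$ is bounded. Along a subsequence, $y_m/t_m\to y$ and $x_m/t_m\to x$, where $\|y\|=1$ and $\|x\|\ge\beta$. Each $x^\nu$ is a recession direction of $K_\nu$, so $x_0+t_m\sum_\nu r_\nu x^\nu\in K$ for all $r\in\R^p_+$. Comparing this point with $x_m$, dividing by $t_m$ and passing to the limit, we get
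\[
\|y-x\|\le\Big\|y-\sum_\nu r_\nu x^\nu\Big\|\quad\mbox{for all }r\in\R^p_+.
\]
The right-hand side is convex in $r\in\R^p$ and has a local minimum at $(1,\dots,1)$. Therefore $x\in P_{L(x)}(y)$, which contradicts $\|x\|>\beta_+$. This proves \eqref{asym}.

Now take an admissible game with growth rate below $1/\beta_+$. Choose $c,b$ as in \eqref{growth} and $\beta>\beta_+$ with $c\beta<1$. For large $r$ we have $r\ge\|x_0\|$ and $\beta(cr+b)+b'\le r$. Proposition \ref{prop-local} applies with $C=K\cap B(0,r)$ and $D=B(0,cr+b)$. Hence $\gamma\ge1/\beta_+$.

Next, let $c>1/\beta_-$. There are $a$, $\bar y$ and $\bar x$ with $\|\bar y\|=1$, $P_{L(a)}(\bar y)=\{\bar x\}$ and $\rho=\|\bar x\|>1/c$. Choose $\psi$ with $\|\psi\|_*=1/\rho$ and $\langle\psi,\bar x\rangle=1$. Consider the moving-box game with $K=L(a)$ and
\begin{equation}\label{counter}
\mathcal{X}(x)=(1+\langle\psi,x\rangle)\,\bar y+[0,1]^n.
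\end{equation}
Here $\|A\|=1/\rho<c$. Since $P_K(t\bar y)=\{t\bar x\}$ for all real $t$, a projected solution would satisfy $\hat x=(1+\langle\psi,\hat x\rangle)\bar x$. Applying $\psi$ gives $\langle\psi,\hat x\rangle=1+\langle\psi,\hat x\rangle$, which is impossible. Hence $\gamma\le1/\beta_-$.

Finally, projections are unique for a strictly convex norm, so in that case $\beta_-=\beta_+$.
\end{proof}

In particular, the restriction on the norm in \cite[Theorem 3.5]{CC} can be removed, and the boundedness assumption can be weakened at the same time.

\begin{corollary}\label{cor-half}
For any norm, every admissible game with growth rate below $1/2$ has a projected solution. This includes the case in which each $X_\nu(K)$ is bounded.
\end{corollary}

The constant $1/2$ is attained by two familiar norms.

\begin{example}
Suppose that some player has at least two variables, and work in the plane of two of them. Let $0<\varepsilon<1$. For the $\ell^1$ norm, the only projection of $(1,0)$ onto $\R(1,1-\varepsilon)$ is $(1,1-\varepsilon)$, which has norm $2-\varepsilon$. For the $\ell^\infty$ norm, the only projection of $(1,1)$ onto $\R(1,\varepsilon)$ is $\frac{2}{1+\varepsilon}(1,\varepsilon)$. In both cases $\beta_-=2$, and so $\gamma=1/2$.
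\end{example}

\begin{remark}
As in \cite{CC}, we allow $X_\nu$ to depend on $x^\nu$. This dependence can be removed from \eqref{counter} by adding one player, who chooses $t\in\R$. Use the norm $(\|x\|^2+t^2)^{1/2}$ and the constraint map
\[
(x,t)\mapsto\big((1+\rho^{-1/2}t)\,\bar y,\ \rho^{1/2}\langle\psi,x\rangle\big)+[0,1]^{n+1}.
\]
Each feasible set now depends only on the rivals. The linear part has norm $\rho^{-1/2}$, which is below $1$ when $\rho>1$, and the same computation excludes projected solutions.
\end{remark}

\subsection{The coalitional case}

We call the norm \emph{coalitional} if there are a partition $S_1,\dots,S_k$ of $N$ and an absolute norm $\Phi$ on $\R^k$ such that
\begin{equation}\label{sum}
\|x\|=\Phi\big(\|x^{S_1}\|,\dots,\|x^{S_k}\|\big)\quad\mbox{for all }x\in\R^n,
\end{equation}
and each $(E_{S_i},\|\cdot\|)$ is a Euclidean space or a Radon plane. Inside a Euclidean coalition, the spaces of the players need not be orthogonal. Every Euclidean norm is coalitional, and so are the sum and the maximum of Euclidean norms of the blocks $x^\nu$.

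\begin{theorem}\label{thm-coal}
Assume that the norm is coalitional. Then:
\begin{enumerate}
\item for every product set $K$, every $x_0\in K$ and every $y\in\R^n$, there is $x\in P_K(y)$ with $\|x-x_0\|\le\|y-x_0\|$;
\item if an admissible game satisfies $\mathcal{X}(K\cap B)\subset B$ for a closed ball $B$ centred in $K$, then it has a projected solution in $B$;
\item every admissible game with growth rate below $1$ has a projected solution.
\end{enumerate}
Moreover, the implications $1\Rightarrow2\Rightarrow3$ hold for every norm.
\end{theorem}
\begin{proof}
To prove part 1, we translate so that $x_0=0$. For each $i$, let $x^{S_i}$ be a nearest point to $y^{S_i}$ in $\prod_{\nu\in S_i}K_\nu$. Since $\Phi$ is monotone, $x=\sum_ix^{S_i}$ belongs to $P_K(y)$, and it suffices to show that $\|x^{S_i}\|\le\|y^{S_i}\|$ for each $i$.

Write $u=x^{S_i}$ and $v=y^{S_i}$, and assume $u\ne0$. The convex coercive function $t\mapsto\|v-tu\|$ attains its minimum over $[0,1]$ at $1$, so it has a global minimizer $t\ge1$. Then $v-tu\dashv u$. By symmetry $u\dashv v-tu$, and therefore
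\[
\|u\|\le\|tu\|\le\|tu+(v-tu)\|=\|v\|.
\]

Part 2 follows from part 1 and Proposition \ref{prop-local}, with $C=K\cap B$ and $D=B$. If \eqref{growth} holds with $c<1$ and $x_0\in K$, then $B(x_0,r)$ satisfies the hypothesis of part 2 for large $r$. This gives part 3.
\end{proof}

\subsection{Equivalence between existence and coalitional structure}

We now prove the converse of Theorem \ref{thm-coal}. In Propositions \ref{prop-compl}--\ref{prop-blocks} we assume that
\[
n_\nu\ge2\ \mbox{ for all }\nu\in N,\quad\mbox{and}\quad\beta_-=1.
\]
If $P_{L(a)}(h)=\{0\}$, then $P_{L(a)}(z+th)=\{z\}$ for all $z\in L(a)$ and $t\in\R$. So the second assumption gives
\begin{equation}\label{H}
P_{L(a)}(h)=\{0\}\ \Longrightarrow\ z\dashv h\ \mbox{ for all }z\in L(a).
\end{equation}
By the first assumption, the set $\Omega=\{a\in\R^n:a^\nu\neq0\mbox{ for all }\nu\}$ is connected.

We first show that the subspaces $L(a)$, for $a\in\Omega$, admit linear projections of norm one. Products of these projections give isometries between the subspaces. Turning the line of one player through a half-turn then produces a reflection, and these reflections determine the coalitions.

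\begin{proposition}\label{prop-compl}
For every $a\in\Omega$, there is a linear projection of norm one from $\R^n$ onto $L(a)$.
\end{proposition}
\begin{proof}
In this proof, spheres, Gaussian vectors and orthogonal complements refer to the standard inner product. We may restrict attention to those $a$ whose blocks lie on the unit spheres of the spaces $E_\nu$. Choose these blocks independently and uniformly. Given $a$, let $z$ and $\varphi$ be standard Gaussian vectors in $L(a)$ and $L(a)^\perp$.

The blocks of $z$ are independent and rotation invariant, and their lengths have densities. So the law of $z$ is absolutely continuous in $\R^n$. The same holds for $\varphi$, because $n_\nu-1\ge1$. By Fubini's theorem, almost every $a$ has the following property: $J$ exists at almost every point of $L(a)$, and $J_*$ exists at almost every point of $L(a)^\perp$.

Fix such an $a$, put $L=L(a)$, and let
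\[
W=\spn\{J_*(\varphi):\ \varphi\in L^\perp\mbox{ and }J_*(\varphi)\mbox{ exists}\}.
\]
Let $h=J_*(\varphi)$ be one of these generators. If $z\in L$ and $\|h-z\|\le1$, then $\langle\varphi,h-z\rangle=\|\varphi\|_*$ forces $z=0$. Thus $P_L(h)=\{0\}$. By \eqref{H}, $\langle J(z),h\rangle=0$ at each $z\in L$ where $J$ exists. For such $z$ and all $w\in W$,
\[
\|z\|=\langle J(z),z+w\rangle\le\|z+w\|.
\]
By density, $\|z\|\le\|z+w\|$ for all $z\in L$ and $w\in W$. In particular, $L\cap W=\{0\}$.

Now let $\varphi\in L^\perp\cap W^\perp$, and take $\varphi_m\to\varphi$ in $L^\perp$ such that $J_*(\varphi_m)$ exists. Then
\[
\|\varphi_m\|_*=\langle\varphi_m-\varphi,J_*(\varphi_m)\rangle\le\|\varphi_m-\varphi\|_*\to0,
\]
so $\varphi=0$. Hence $\R^n=L\oplus W$, and the projection onto $L$ along $W$ has norm one.

An arbitrary $a$ is a limit of points $a_m$ of the kind just treated. A limit point of the corresponding projections has norm at most one, fixes every $a^\nu$, and takes its values in $L(a)$.
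\end{proof}

For $a\in\Omega$, let $Z_a$ be the space $\R^p$ with the norm
\[
|r|_a=\Big\|\sum_{\nu\in N}r_\nu a^\nu\Big\|,
\]
and let $H_\nu=\{r\in\R^p:r_\nu=0\}$.

\begin{proposition}\label{prop-transport}
If $a,a'\in\Omega$ differ only in block $\nu$, then there is an isometry $T:Z_a\to Z_{a'}$ that fixes $H_\nu$ pointwise and has positive determinant. Consequently, all the spaces $Z_a$ are isometric.
\end{proposition}
\begin{proof}
Since $n_\nu\ge2$, we can pass through a third vector of $E_\nu$ if necessary. So we may assume that $a^\nu$ and $(a')^\nu$ are linearly independent. For $t\in[0,1]$, put
\[
d=(a')^\nu-a^\nu,\quad e(t)=a^\nu+td,\quad V=\spn\{a^\mu:\mu\ne\nu\},\quad L_t=V\oplus\R e(t).
\]
Let $Q_t$ be a projection of norm one onto $L_t$; no regularity in $t$ is needed. Define $\alpha(t)$ by $Q_td\in\alpha(t)e(t)+V$. The function $\alpha$ is bounded, because $Q_td$ is bounded and $e(t)$ stays away from $0$. Every $Q_t$ fixes $V$ pointwise, and
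\[
Q_te(s)\in\big(1+(s-t)\alpha(t)\big)e(t)+V.
\]

For an integer $m\ge1$, put $t_j=j/m$ and consider
\[
F_m=Q_{t_m}\cdots Q_{t_1}:L_0\to L_1,\qquad G_m=Q_{t_0}\cdots Q_{t_{m-1}}:L_1\to L_0.
\]
These maps have norm at most one and fix $V$ pointwise. Moreover, $F_me(0)\in\lambda_me(1)+V$ and $G_me(1)\in\lambda'_me(0)+V$, where
\[
\lambda_m=\prod_{j=1}^m\Big(1-\frac{\alpha(t_j)}m\Big),\qquad\lambda'_m=\prod_{j=0}^{m-1}\Big(1+\frac{\alpha(t_j)}m\Big).
\]
Both numbers are positive for large $m$, and
\[
\lambda_m\lambda_m'=\Big(1+\frac{\alpha(0)}m\Big)\Big(1-\frac{\alpha(1)}m\Big)\prod_{j=1}^{m-1}\Big(1-\frac{\alpha(t_j)^2}{m^2}\Big)\longrightarrow1.
\]

Along a subsequence, $F_m\to F$, $G_m\to G$, $\lambda_m\to\lambda$ and $\lambda'_m\to\lambda'$, with $\lambda>0$ and $\lambda\lambda'=1$. The map $GF:L_0\to L_0$ has norm at most one and determinant $1$. It sends the unit ball onto a compact convex subset of the same volume, so it is an isometry. Then $\|z\|=\|GFz\|\le\|Fz\|\le\|z\|$ on $L_0$, and $F$ is an isometry too. Its matrix $T$ in the bases formed by the blocks of $a$ and $a'$ fixes $H_\nu$ pointwise and has determinant $\lambda$.
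\end{proof}

The next result describes how the norm couples different players.

\begin{proposition}\label{prop-structure}
There are a partition $S_1,\dots,S_k$ of $N$ and an absolute norm $\Phi$ for which \eqref{sum} holds, and such that for each class $S$,
\begin{equation}\label{quad}
\|x^S\|^2=\sum_{\nu\in S}\|x^\nu\|^2+2\sum_{\mu,\nu\in S,\ \mu<\nu}b_{\mu\nu}(x^\mu,x^\nu),
\end{equation}
where the maps $b_{\mu\nu}:E_\mu\times E_\nu\to\R$ are bilinear.
\end{proposition}
\begin{proof}
Let $g_a$ be the Binet--Legendre inner product of $Z_a$. Let $v_\nu(a)$ be the $g_a$-unit normal to $H_\nu$ with positive $\nu$-th coordinate. These $p$ vectors form a basis of $\R^p$ and depend continuously on $a$. For $\mu\ne\nu$, put $\kappa_{\mu\nu}(a)=g_a(v_\mu(a),v_\nu(a))$.

\emph{Step 1: the normals are roots.} Let $a'=(-a^\nu,a^{-\nu})$. The change of sign $\sigma$ of the $\nu$-th coordinate is an isometry between $Z_a$ and $Z_{a'}$. With $T$ as in Proposition \ref{prop-transport}, $\sigma T$ is an isometry of $Z_a$ that fixes $H_\nu$ pointwise and has negative determinant. It must be the orthogonal reflection along $v_\nu(a)$, so $v_\nu(a)$ is a root of $Z_a$.

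Also, $\sigma$ preserves every coordinate hyperplane. Hence $\sigma v_\nu(a)=-v_\nu(a')$, and $\sigma v_\mu(a)=v_\mu(a')$ for $\mu\neq\nu$. It follows that
\begin{equation}\label{odd}
\kappa_{\mu\nu}(-a^\nu,a^{-\nu})=-\kappa_{\mu\nu}(a).
\end{equation}

\emph{Step 2: the partition.} Write $\mu\sim_a\nu$ if $\mu=\nu$, or if $v_\mu(a)$ and $v_\nu(a)$ lie in the same maximal round subspace of $Z_a$. By Proposition \ref{prop-roots}, there are finitely many such subspaces and $\sim_a$ is an equivalence relation. We show that it does not depend on $a$.

Let $a_m\to a$ in $\Omega$, and choose isometries $I_m:Z_{a_m}\to Z_a$. Along a subsequence, they converge to an isometry $I$ of $Z_a$. Let $U$ be a maximal round subspace of $Z_a$. Each $I_mv_\nu(a_m)$ is a $g_a$-unit root, so it lies in $U$ or in $U^\perp$, and these vectors converge to $Iv_\nu(a)$. Thus, for large $m$,
\[
I_mv_\nu(a_m)\in U\iff Iv_\nu(a)\in U.
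\]
Isometries carry maximal round subspaces to maximal round subspaces. So $\sim_{a_m}$ and $\sim_a$ agree for large $m$ in the subsequence. As the sequence was arbitrary, the relation is locally constant, and hence constant on the connected set $\Omega$. Let $S_1,\dots,S_k$ be its classes.

\emph{Step 3: different classes are orthogonal.} Suppose that $\kappa_{\mu\nu}$ is not identically zero. By \eqref{odd} and connectedness, its range contains an open interval. So, for some $a$, the angle between $v_\mu(a)$ and $v_\nu(a)$ is an irrational multiple of $\pi$. By Proposition \ref{prop-roots}, $\mu$ and $\nu$ then belong to the same class.

For every $a$, the spaces $U_i=\spn\{v_\nu(a):\nu\in S_i\}$ are therefore mutually $g_a$-orthogonal, and their sum is $\R^p$. Consequently,
\[
U_i=\bigcap_{\mu\notin S_i}v_\mu(a)^\perp=\bigcap_{\mu\notin S_i}H_\mu=\R^{S_i},
\]
the coordinate subspace of $S_i$.

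\emph{Step 4: the absolute sum.} All non-zero vectors of each $U_i$ are roots, so the isometry group of $Z_a$ contains $O(U_1)\times\dots\times O(U_k)$. Hence $|\cdot|_a$ is Euclidean on each $\R^{S_i}$, and
\[
|r|_a=\Phi_a\big(|r^{S_1}|_a,\dots,|r^{S_k}|_a\big).
\]
Here $r^{S_i}$ is the component of $r$ in $\R^{S_i}$, and $\Phi_a(t)=|\sum_it_iu_i|_a$ for any choice of $u_i\in\R^{S_i}$ with $|u_i|_a=1$. This is an absolute norm.

Let $a$ and $a'$ differ only in a block $\nu\in S_j$. The isometry $T$ of Proposition \ref{prop-transport} fixes $\R^{S_i}$ pointwise for $i\ne j$. By orthogonality, it maps $\R^{S_j}$ onto itself. So $\Phi_a=\Phi_{a'}$, and $\Phi=\Phi_a$ is independent of $a$. Taking $a=x$ and $r=(1,\dots,1)$ gives \eqref{sum} on $\Omega$, and by continuity on $\R^n$.

\emph{Step 5: bilinearity.} Let $S$ be a class. Every $L(x)$ is contained in some $L(a)$ with $a\in\Omega$. So, by Step 4, $\|\cdot\|^2$ is a quadratic form on $L(x)\cap E_S$ for every $x$. For distinct $\mu,\nu\in S$, $u\in E_\mu$ and $w\in E_\nu$, define
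\[
b_{\mu\nu}(u,w)=\tfrac12\big(\|u+w\|^2-\|u\|^2-\|w\|^2\big).
\]
Then \eqref{quad} holds, and $\|u+tw\|^2=\|u\|^2+2t\,b_{\mu\nu}(u,w)+t^2\|w\|^2$ for all real $t$. Thus $b_{\mu\nu}(u,\cdot)$ is odd. It is also sublinear, being the directional derivative at $u$ of the convex function $\frac12\|\cdot\|^2$, restricted to $E_\nu$. Hence it is linear. The same argument applies to the first variable.
\end{proof}

It remains to identify the norm on the space of each player.

\begin{proposition}\label{prop-blocks}
For every $\nu\in N$, Birkhoff orthogonality is symmetric on $E_\nu$. If $b_{\nu\mu}\neq0$ for another player $\mu$ in the class of $\nu$, then $E_\nu$ is Euclidean.
\end{proposition}
\begin{proof}
Let $h,u\in E_\nu$ be non-zero with $h\dashv u$. They span a plane, whose unit circle contains at most countably many maximal segments. Put $u_\varepsilon=u+\varepsilon h$. For all $\varepsilon$ outside a countable set, no such segment is parallel to $u_\varepsilon$, and so $P_{\R u_\varepsilon}(h)$ is a single point $t_\varepsilon u_\varepsilon$. From
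\[
|1-\varepsilon t_\varepsilon|\,\|h\|\le\|(1-\varepsilon t_\varepsilon)h-t_\varepsilon u\|=\|h-t_\varepsilon u_\varepsilon\|\le\|h\|
\]
we get $\varepsilon t_\varepsilon\ge0$. Given $s\ne0$, take such an $\varepsilon$ with the same sign as $s$. The only projection of $su_\varepsilon+h$ onto $L(u_\varepsilon)=\R u_\varepsilon$ is $(s+t_\varepsilon)u_\varepsilon$. Since $\beta_-=1$,
\[
\|su_\varepsilon\|\le\|(s+t_\varepsilon)u_\varepsilon\|\le\|su_\varepsilon+h\|.
\]
Letting $\varepsilon\to0$ gives $\|su\|\le\|su+h\|$ for all $s\ne0$, that is, $u\dashv h$.

Now suppose that $b=b_{\nu\mu}$ is not zero. Let $q$ be the restriction of $\frac12\|\cdot\|^2$ to $E_\nu$, and let $\Delta\subset E_\nu$ be its set of points of differentiability. Take $u,z\in\Delta$ with $\langle\nabla q(u),z\rangle\ne0$ and $b(z,\cdot)\neq0$. Choose $w\in E_\mu$ such that $b(z,w)=-\langle\nabla q(u),z\rangle$. By \eqref{quad},
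\[
\tfrac12\|u+w+tz\|^2=q(u+tz)+t\,b(z,w)+\mbox{constant},
\]
so this convex function of $t$ has a minimum at $0$. If it had another minimizer, $\|u+tz\|^2$ would be affine and non-constant on an interval. Its square root would be strictly concave there, which contradicts the convexity of the norm. Hence $P_{\R z}(u+w)=\{0\}$, and \eqref{H} gives $z\dashv u+w$.

Differentiating
\[
\tfrac12\|z+t(u+w)\|^2=q(z+tu)+t\,b(z+tu,w)+\tfrac12t^2\|w\|^2
\]
at $t=0$, we obtain $\langle\nabla q(z),u\rangle+b(z,w)=0$. In other words,
\begin{equation}\label{symm}
\langle\nabla q(z),u\rangle=\langle\nabla q(u),z\rangle.
\end{equation}
For fixed $u\in\Delta\setminus\{0\}$, the excluded vectors $z$ lie in two proper subspaces. Since $\Delta$ has full measure and $\nabla q$ is continuous on it, \eqref{symm} holds for all $u,z\in\Delta$. Letting $z$ run through a basis contained in $\Delta$, we find a linear map $\Lambda$ with $\nabla q(u)=\Lambda u$ on $\Delta$. Euler's identity gives $\|u\|^2=\langle\Lambda u,u\rangle$ on $\Delta$, and by continuity on $E_\nu$.
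\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Assume that $n_\nu\ge2$ for all $\nu\in N$. For any norm on $\R^n$, the following are equivalent:
\begin{enumerate}
\item the norm is coalitional;
\item for every product set $K$, every $x_0\in K$ and every $y\in\R^n$, there is $x\in P_K(y)$ with $\|x-x_0\|\le\|y-x_0\|$;
\item every admissible game with $\mathcal{X}(K\cap B)\subset B$, for a closed ball $B$ centred in $K$, has a projected solution in $B$;
\item every admissible game with growth rate below $1$ has a projected solution, that is, $\gamma=1$;
\item every moving-box game with $\|A\|<1$ has a projected solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm-coal} gives $1\Rightarrow2\Rightarrow3\Rightarrow4$, and 5 is a special case of 4.

Assume 5. By Theorem \ref{thm-rate}, $\beta_-=1$, so Propositions \ref{prop-structure} and \ref{prop-blocks} apply. For a class $S$ of the partition, let $S'$ be the set of $\nu\in S$ for which some $b_{\nu\mu}$ is non-zero. Each $E_\nu$ with $\nu\in S'$ is Euclidean. By \eqref{quad}, $E_{S'}$ is Euclidean too, and
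\[
\|x^S\|^2=\|x^{S'}\|^2+\sum_{\nu\in S\setminus S'}\|x^\nu\|^2.
\]
Split $S$ into $S'$, if it is non-empty, and the singletons of $S\setminus S'$. On the space of each singleton, Birkhoff orthogonality is symmetric, so this space is Euclidean or a Radon plane. Substituting these expressions into \eqref{sum} gives a formula of the same kind for the refined partition, again with an absolute norm. Hence the norm is coalitional.
\end{proof}

When every player has at least three variables, Radon planes cannot occur, and the conclusion can be stated in terms of a single inner product.

\begin{corollary}
Assume that $n_\nu\ge3$ for all $\nu\in N$. Then $\gamma=1$ if, and only if, $P_K$ has a nonexpansive selection for every product set $K$. In that case there is a Euclidean norm $|\cdot|$ such that, in every game, each projected solution for $|\cdot|$ is a projected solution for $\|\cdot\|$. If in addition $\|\cdot\|$ is strictly convex, the two norms have the same projected solutions.
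\end{corollary}
\begin{proof}
A nonexpansive selection fixes the points of $K$, so it gives statement 2 of Theorem \ref{thm-main}. Conversely, let $\gamma=1$. Then \eqref{sum} holds with Euclidean spaces $E_{S_i}$, and $|x|=(\sum_i\|x^{S_i}\|^2)^{1/2}$ is a Euclidean norm. Its projection $\pi_K$ onto a product set acts separately on each $E_{S_i}$, as a nonexpansive nearest-point map. By the monotonicity of $\Phi$, $\pi_K$ is a selection of $P_K$ and is nonexpansive for $\|\cdot\|$. If $\|\cdot\|$ is strictly convex, then $P_K(y)=\{\pi_K(y)\}$ for all $y$.
\end{proof}

The next example shows that the critical rate cannot be read from the spaces of the individual players.

\begin{example}
Take two players with $n_1=n_2\ge2$, let $|\cdot|$ be the standard norm, and put
\[
\|(u,v)\|=|u|+|v|+\tau|u-v|,\qquad\tau\ge0.
\]
The restriction to each player is Euclidean. For $\tau=0$ the norm is coalitional, so $\gamma=1$. For $\tau>0$ it is not Euclidean, because it is not differentiable at $(u,0)$ for $u\ne0$. It is not an absolute sum over the two players either, because $\|(u,u)\|\ne\|(u,-u)\|$ for $u\neq0$. So, for every $\tau>0$, some moving-box game with $\|A\|<1$ has no projected solution.
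\end{example}

\begin{remark}
The assumption $n_\nu\ge2$ cannot be dropped from Theorem \ref{thm-main}. For $p\ge3$ players with one variable each, consider
\[
\|x\|=\max\{0,x^1,\dots,x^p\}-\min\{0,x^1,\dots,x^p\}.
\]
This norm does not increase when the coordinates are multiplied by numbers in $[0,1]$. Hence the coordinatewise projection onto a product of intervals is a selection of $P_K$ that satisfies statement 2, and $\gamma=1$. However, the norm is not Euclidean, and changing signs on any non-empty proper coalition doubles the norm of $(1,\dots,1)$. So it is not coalitional.
\end{remark}

\section*{Conclusions}

For non-compact strategy sets, projected solutions exist in every norm as long as the constraint map grows at a rate below $1/2$. Between $1/2$ and $1$, existence depends on the norm. When each player has at least two variables, the whole range of rates available for ordinary generalized games is kept exactly by the absolute sums of Euclidean spaces and Radon planes over coalitions. We have not classified the norms with critical rate $1$ when some player has a single variable. For a general norm that is not strictly convex, we locate the critical rate only between $1/\beta_+$ and $1/\beta_-$.

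\end{document}
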